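\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\defeq}{\stackrel{\rm def}{=}}
\newcommand{\e}{{\rm e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\head}[1]{\vskip 4mm\noindent{\bf #1}\par\vskip 2mm}
\renewcommand{\labelenumi}{\arabic{enumi})}
\begin{document}

\begin{center}
HIDDEN CONCAVITY OF THE LIKELIHOOD FOR THE THREE-PARAMETER
LOGNORMAL DISTRIBUTION AND ITS RELATIVES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

The lognormal density is not log-concave, and yet its likelihood has a single
stationary point for each value of the shape parameter. The reason for this
and its extent are determined. Whenever a variable $X$, or $\ln|X-t|$ for some
$t$ outside its range, has a log-concave density, a data-dependent
parameterization makes the location-scale log-likelihood concave. For grouped
and singly censored data every stationary point is still a global maximum, and
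the profile is concave in the logarithm of the scale. Both hypotheses are
sharp: no other smooth distribution has these properties, and one early
censoring time can give the lognormal likelihood arbitrarily many relative
maxima at a fixed shape. A bisection algorithm for grouped data follows.

\head{1 \ INTRODUCTION}

The three-parameter lognormal distribution is a standard model for skewed
measurements with an unknown bound. In the parameterization of Komori and
Hirose (2004), its density is
$$
\frac{1}{\sqrt{2\pi}(\lambda x+\tau)}
\exp\left[-\frac{\{\ln(\lambda x+\tau)-s\}^{2}}{2\lambda^{2}}\right],
\qquad \lambda x+\tau>0,\quad\lambda\neq0.
\eqno(1.1)
$$
Here $\lambda$ is the shape, $\sigma=\e^{s}$ the scale and
$\alpha=-\tau/\lambda$ the threshold. The likelihood of a complete sample is
unbounded (Hill, 1963), so that a relative maximum has to be sought. Komori
and Hirose maximized the log-likelihood over $s$, and proved by a calculation
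with its derivatives that the resulting function $F(\lambda,\tau)$ has exactly
one stationary point in $\tau$ for every $\lambda$. Their bisection algorithm
rests on this theorem.

The general theory does not account for the theorem. For fixed $\lambda$,
(1.1) is a location-scale family. Burridge (1981) and Pratt (1981) have shown
that a log-concave density gives a log-likelihood which is concave in
$(\alpha/\sigma,1/\sigma)$, also for grouped or censored data; see Mi (2006)
for existence and uniqueness. But (1.1) is log-concave for no $\lambda\neq0$.
Outside the log-concave class there are results for complete samples. Copas
(1975) has treated the Cauchy distribution, and Kent and Tyler (1991) a class
of symmetric laws including Student's. Closest to Komori and Hirose's theorem
is that of Zhang and Shaby (2022), who have obtained a unique maximum for each
shape of the generalized extreme value distribution by means of Seitz's
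inequality.

Less is known for incomplete data, although two remedies for the unbounded
likelihood lead to them. Giesbrecht and Kempthorne (1976) have proposed
grouping the observations, and Cheng and Amin (1983) maximizing the product of
spacings, which is formally a grouped likelihood. Nakamura (1991) has studied
the existence of estimates from interval data with an unknown threshold. Xia,
Mi and Zhou (2009) have proved uniqueness for grouped lognormal data with a
known threshold, where logarithms reduce the problem to the normal case. We
know of no uniqueness theorem for grouped lognormal data with an unknown
threshold.

In the present article we ask for which distributions, and for which kinds of
data, a theorem like Komori and Hirose's holds. Up to location and scale,
(1.1) is the law of
$$
(\e^{\lambda Z}-1)/\lambda \qquad(\mbox{read as $Z$ when $\lambda=0$})
\eqno(1.2)
$$
with a normal $Z$. We show that the theorem comes from a concavity which holds
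for every log-concave $Z$ and characterizes the laws (1.2) so obtained. It
survives grouping, in the form of a tangent inequality, as long as the cells
do not overlap. If overlap is allowed, then among smooth densities with
unbounded support only those of Burridge and Pratt remain.

Section 2 gives the concave parameterization for complete data, and Section 3
the inequality for grouped data. In Section 4 we prove the two converses, and
in Section 5 we derive the algorithm. The article ends with a discussion and a
summary.

\head{2 \ ESTIMATION FROM COMPLETE DATA}

In this section we introduce the class of distributions and the new parameter.

Throughout, $f$ is a density which is positive and continuously differentiable
on an open interval $J$ and zero outside it, and $G$ is its distribution
function. The model is $\e^{-s}f\bigl((x-\alpha)\e^{-s}\bigr)$. We call
$(x-\alpha)\e^{-s}$ the standardized value of $x$, and denote the
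log-likelihood by $\ell(\alpha,s)\in[-\infty,\infty)$.

Let $\C$ be the class of those $f$ for which $\ln f(z)$ is, on $J$, a concave
function either of $z$ or of $\ln|z-t|$ for some real $t\notin J$. Up to
location, these are the densities of (1.2) with a log-concave $Z$. With $t=0$
the second condition is the multiplicative strong unimodality of Cuculescu and
Theodorescu (1998). The class contains the lognormal, Weibull, generalized
extreme value, generalized Pareto, log-logistic, gamma and inverse Gaussian
densities of every shape, and the positive stable densities of index at most
$1/2$ (Simon, 2011).

Translating $f$ by $t$ merely replaces $\alpha$ by $\alpha\pm t\e^{s}$, and
reflecting $f$ amounts to reflecting the data. Hence for $f\in\C$ we shall
assume that $\ln f=\phi\circ h$ with $\phi$ concave and $J\subset D$, where
$$
h(z)=z\ \mbox{ on }D=\R\qquad\mbox{or}\qquad
h(z)=\ln z\ \mbox{ on }D=(0,\infty).
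$$
For observations $x_{1}\geq\cdots\geq x_{n}$ we set
$$
y_{i}\defeq h\bigl((x_{i}-\alpha)\e^{-s}\bigr),\qquad
m\defeq\frac1n\sum_{i=1}^{n}y_{i}.
$$
Then $(\alpha,s)\mapsto(m,s)$ maps the set on which the $y_{i}$ are defined
diffeomorphically onto $\R^{2}$. Outside this set the likelihood is zero.

\vskip 2mm
\noindent{\bf Theorem 1} \ For $f\in\C$ and any complete sample, the following
statements hold.
\begin{enumerate}
\item $\ell$ is a concave function of $(m,s)$.
\item $\ell+\ln|\partial\alpha/\partial m|$ is also a concave function of
$(m,s)$.
\end{enumerate}

\noindent{\it Proof.} We first show that each partial sum
$y_{1}+\cdots+y_{j}$ is convex in $(m,s)$. For $h(z)=z$ we have
$y_{i}=m+(x_{i}-\bar{x})\e^{-s}$, and $\sum_{i\leq j}(x_{i}-\bar{x})\geq0$.
For $h(z)=\ln z$, the threshold is a function of
$$
u\defeq m+s=\frac1n\sum_{i=1}^{n}\ln(x_{i}-\alpha)
$$
alone, and $y_{i}=\ln(x_{i}-\alpha)-s$. By ($A$.1) in the Appendix, the second
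derivatives of the $\ln(x_{i}-\alpha)$ with respect to $u$ have sum zero, and
the positive ones precede the negative ones. Their partial sums are therefore
nonnegative, as required.

Take two points of the $(m,s)$-plane at which $\ell$ is finite, with vectors
$y^{0}$ and $y^{1}$. Let $y$ be the vector at their convex combination with
weights $1-p$ and $p$, and let $\tilde{y}=(1-p)y^{0}+py^{1}$. Both $y$ and
$\tilde{y}$ are in decreasing order. The partial sums of $y$ do not exceed
those of $\tilde{y}$, and the totals agree because $\sum y_{i}=nm$ is linear.
The majorization inequality (Hardy, Littlewood and P\'olya, 1952, Theorem 108)
and the concavity of $\phi$ give
$$
\sum\phi(y_{i})\geq\sum\phi(\tilde{y}_{i})
\geq(1-p)\sum\phi(y_{i}^{0})+p\sum\phi(y_{i}^{1}).
$$
Since $\ell=\sum\phi(y_{i})-ns$, this proves 1). The added term in 2) equals
$s$ for $h(z)=z$, and is concave by ($A$.2) for $h(z)=\ln z$. \hfill$\Box$
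\vskip 2mm

The statement 1) explains Komori and Hirose's theorem. Maximizing over one
variable preserves concavity, so that {\it $F(\lambda,\tau)$ is a concave
function of $(1/n)\sum\ln(\lambda x_{i}+\tau)$ for every $\lambda$}. This
quantity is their optimal value of $s$, and $\e^{u}$ is the geometric mean by
which Box and Cox (1964) normalize the shifted logarithm. Here it replaces the
threshold as a parameter.

The statement 2) says that the posterior for the prior
$d\alpha\,d\sigma/\sigma$, when proper, is log-concave in $(m,s)$. Marginals
of log-concave functions are log-concave (Pr\'ekopa, 1973), and so the
marginal likelihood $\int\e^{\ell}d\alpha$ is then log-concave in $\ln\sigma$.

\head{3 \ ESTIMATION FROM GROUPED DATA}

The preceding proof uses the symmetry of $\ell$ in the $y_{i}$, which is lost
when the data are grouped. In this section we obtain a substitute for
concavity by another method.

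Each observation is now a {\it cell} with ends $x_{i}^{-}\leq x_{i}^{+}$. It
is either a point or an interval, possibly unbounded, and it contributes its
density or its probability to the likelihood. The data are {\it
non-overlapping} if any two cells either coincide or satisfy
$x_{i}^{+}\leq x_{j}^{-}$ in one of the two orders. This covers complete data,
any grouping, Type I and Type II censoring at either end, and spacings.

A point $(\alpha,s)$ is {\it regular} if $\ell$ is finite there and no
standardized end of a cell is a discontinuity of $f$. The second condition is
empty when $f$ is continuous on $\R$, as for (1.1). Stationary points are
understood to be regular.

\vskip 2mm
\noindent{\bf Theorem 2} \ Let $f\in\C$, let the data be non-overlapping, and
let $(\alpha_{0},s_{0})$ be a regular point with
$\partial\ell/\partial\alpha=0$. Then the following statements hold.
\begin{enumerate}
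\item For all $(\alpha,s)$,
$$
\ell(\alpha,s)\leq\ell(\alpha_{0},s_{0})
+(s-s_{0})\frac{\partial\ell}{\partial s}(\alpha_{0},s_{0}).
\eqno(3.1)
$$
\item If $\phi$ is strictly concave and some two cells are at a positive
distance, equality holds only at $(\alpha_{0},s_{0})$.
\end{enumerate}

For the proof, fix $(\alpha,s)$ with $\ell(\alpha,s)$ finite. A number with
standardized value $z$ at $(\alpha_{0},s_{0})$ has standardized value
$z^{*}=kz+c$ at $(\alpha,s)$, where $k=\e^{s_{0}-s}$ and $c$ is a constant.
For a cell with standardized ends $l\leq r$ at $(\alpha_{0},s_{0})$, we set
$P=G(r)-G(l)$ and
$$
A=\frac{f(r)-f(l)}{P},\quad B=\frac{rf(r)-lf(l)}{P}\quad(l<r),\qquad
A=\frac{f'(l)}{f(l)},\quad B=1+lA\quad(l=r).
$$
Terms belonging to an infinite end are zero. At $(\alpha_{0},s_{0})$ we have
$$
\partial\ell/\partial\alpha=-\e^{-s_{0}}\sum A_{i},\qquad
\partial\ell/\partial s=-\sum B_{i}.
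\eqno(3.2)
$$

Define $V(z,y)\defeq\{h(y)-h(z)\}/h'(z)$ for $z,y\in D$. It is $y-z$ or
$z\ln(y/z)$, and increases in $y$. The concavity of $\phi$ means that
$$
\ln f(y)-\ln f(z)\leq\frac{f'(z)}{f(z)}V(z,y),\qquad z\in J,\ y\in D.
\eqno(3.3)
$$
If $T$ maps a subinterval of $D$ into $D$ and $T'>0$, then
$$
\frac{d}{dz}V\bigl(z,T(z)\bigr)\geq\ln T'(z).
\eqno(3.4)
$$
Indeed, the left-hand side is $T'-1$ or $\ln(T/z)+zT'/T-1$, and
$w-1\geq\ln w$ for $w>0$. Taking $T(z)=z^{*}$, we see that
$$
E(z)\defeq V(z,z^{*})-z\ln k
$$
is nondecreasing on $D_{*}\defeq\{z\in D:z^{*}\in D\}$, which is an interval
unbounded to the right. The next lemma bounds the contribution of one cell by
means of $E$ at one of its own ends.

\vskip 2mm
\noindent{\bf Lemma} \ Let $\Delta$ be the log-likelihood of a cell at
$(\alpha,s)$ minus that at $(\alpha_{0},s_{0})$.
\begin{enumerate}
\item If $A>0$, then $r\in D_{*}$ and $\Delta\leq B\ln k+AE(r)$.
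\item If $A=0$, then $\Delta\leq B\ln k$.
\item If $A<0$ and $l\in D_{*}$, then $\Delta\leq B\ln k+AE(l)$.
\end{enumerate}
If $\phi$ is strictly concave, equality implies $z^{*}=z$ for each
$z\in\{l,r\}\cap J$.

\vskip 2mm
\noindent{\it Proof.} For a point, $\Delta=\ln k+\ln f(l^{*})-\ln f(l)$, and
everything follows from (3.3). For an interval, $\Delta=\ln(P^{*}/P)$ with
$P^{*}=G(r^{*})-G(l^{*})>0$. In particular $r^{*}\in D$ whenever $r$ is
finite. If neither end lies in $J$, then $P=1$ and $A=B=0$, so that 2) holds.

Suppose that exactly one end lies in $J$. If $X$ has density $f$, then $h(X)$
has a log-concave density $g$, and $\int_{0}^{\infty}g(y\mp t)/g(y)\,dt$ is
monotone in $y$. Hence $\ln G$ and $\ln(1-G)$ are concave functions of $h$,
strictly so on $J$ if $\phi$ is strictly concave. Thus (3.3) holds with $G$ or
$1-G$ in place of $f$. If $r\in J$, then $P=G(r)$ and $P^{*}\leq G(r^{*})$,
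whence $P\Delta\leq f(r)V(r,r^{*})$, which is 1). If $l\in J\cap D_{*}$, we
obtain $P\Delta\leq-f(l)V(l,l^{*})$ in the same way, which is 3). The claim on
equality follows from strict concavity.

Finally suppose that $l,r\in J$, and set $f_{0}=\min\{f(l),f(r)\}$. Since
$\phi$ is concave, $f\geq f_{0}$ on $[l,r]$. Define
$T:(l,r)\to(l^{*},r^{*})\cap J$ by
$$
G\bigl(T(z)\bigr)=G(l^{*})+\frac{P^{*}}{P}\{G(z)-G(l)\},
$$
and let $v(z)=V(z,T(z))$. Differentiation gives
$\Delta=\ln f(T)-\ln f+\ln T'$ on $(l,r)$. We multiply this by $f$, use (3.3),
and split $f\ln T'$ into $(f-f_{0})\ln T'$ and $f_{0}\ln T'$. To the first
part we apply (3.4), and to the second $\ln T'\leq\ln k+T'/k-1$. The result is
$$
f\Delta\leq\{(f-f_{0})v\}'+f_{0}(\ln k+T'/k-1).
\eqno(3.5)
$$

We integrate (3.5) over compact intervals increasing to $(l,r)$. Here
$\int T'\leq r^{*}-l^{*}=k(r-l)$. At the right end we use
$v(z)\leq V(z,r^{*})$, and at the left end $v(z)\geq V(z,l^{*})$ if
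$l^{*}\in D$.

The case $l^{*}\notin D$ occurs only in 1) and 2), with $h(z)=\ln z$. Then
$f(l)=f_{0}$ and $f'(l)\geq0$, so that $f$ is bounded on $(0,r^{*})$ by (3.3)
with $z=l$. Hence $T'=P^{*}f/\{Pf(T)\}$ is bounded below by some
$\varepsilon>0$, and $T(z)\geq\varepsilon(z-l)$. As $f(z)-f_{0}=O(z-l)$, the
lower limit of $(f-f_{0})v$ at $l$ is nonnegative.

In all cases we obtain
\begin{align*}
P\Delta&\leq\{f(r)-f_{0}\}V(r,r^{*})-\{f(l)-f_{0}\}V(l,l^{*})+f_{0}(r-l)\ln k\\
&=PB\ln k+\{f(r)-f_{0}\}E(r)-\{f(l)-f_{0}\}E(l),
\end{align*}
where a term with a zero coefficient is omitted. This proves 1)--3). If $\phi$
is strictly concave, the loss in (3.3) has a positive integral unless
$T(z)\equiv z$, and in that case $l^{*}=l$ and $r^{*}=r$. \hfill$\Box$

\vskip 2mm
\noindent{\it Proof of Theorem 2.} By (3.2), $\sum A_{i}=0$, and (3.1) reads
$\sum\Delta_{i}\leq(\ln k)\sum B_{i}$. If all $A_{i}$ vanish, it follows from
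2) in the lemma. Otherwise both signs occur, and we claim that
$$
r_{i}\leq l_{j}\quad\mbox{whenever}\quad A_{i}>0>A_{j}.
\eqno(3.6)
$$
If not, then $l_{j}\leq r_{j}\leq l_{i}\leq r_{i}$, because the two cells
differ and do not overlap. The signs imply $l_{j},r_{i}\in J$, so that both
cells lie in $J$. For such a cell, $A$ has the sign of the corresponding chord
or tangent slope of $\phi$. These slopes do not increase from left to right,
which contradicts $A_{j}<0<A_{i}$.

Let $z_{0}$ be the largest $r_{i}$ with $A_{i}>0$. Then $z_{0}\in D_{*}$, and
each cell with $A_{j}<0$ has $l_{j}\geq z_{0}$ and hence $l_{j}\in D_{*}$.
Since $E$ is nondecreasing, the lemma gives
$$
\Delta_{i}\leq B_{i}\ln k+A_{i}E(z_{0})\qquad\mbox{for every }i.
$$
Summation proves 1). In 2), the two facing ends of the separated cells lie in
$J$, because both cells meet $J$. Under equality the affine map
$z\mapsto z^{*}$ fixes both of them, and so it is the identity. \hfill$\Box$
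\vskip 2mm

The theorem has three consequences. Every stationary point is a global
maximum, and under the conditions of 2) there is at most one. For a known
scale, every solution of $\partial\ell/\partial\alpha=0$ maximizes $\ell$ over
$\alpha$. Moreover, $\max_{\alpha}\ell(\alpha,s)$ is concave on any interval
of $s$ on which such solutions exist, because (3.1) supplies a supporting line
at each point.

The use of a monotone map $T$ together with a tangent inequality is familiar
from mass transportation; see Cordero-Erausquin (2002). The step particular to
our problem is the subtraction of $f_{0}$ in (3.5), which leaves $E$ at only
one end of each cell.

\head{4 \ CONVERSE THEOREMS}

In this section we show that neither the class $\C$ nor the condition on the
cells can be dispensed with. We assume that $f$ is twice continuously
differentiable on $J$, and write $\psi\defeq-f'/f$.

\head{4.1 \ The Class of Distributions}

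Any density $f$ generates a three-parameter family with densities proportional
to $f^{\nu}\bigl((x-\alpha)\e^{-s}\bigr)$. Apart from a function of $\nu$, the
log-likelihood of a complete sample is
$$
\ell_{\nu}(\alpha,s)\defeq
\nu\sum_{i=1}^{n}\ln f\bigl((x_{i}-\alpha)\e^{-s}\bigr)-ns,
$$
which makes sense for all $\nu>0$. If $f$ is lognormal with shape $\lambda$,
then $f^{\nu}$ is proportional to a lognormal density with shape
$\lambda/\sqrt{\nu}$. For this $f$, the statement 3) below is therefore
contained in Komori and Hirose's theorem.

\vskip 2mm
\noindent{\bf Theorem 3} \ If $f$ tends to zero at both ends of $J$, the
following statements are equivalent.
\begin{enumerate}
\item $f\in\C$.
\item For all non-overlapping data, (3.1) holds at every regular point with
$\partial\ell/\partial\alpha=0$.
\item For every $\nu>0$ and every complete sample with exactly two distinct
values, each stationary point of $\ell_{\nu}$ is a global maximum.
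\end{enumerate}

\noindent{\it Proof.} Theorem 2 shows that 1) implies 2). Since
$\ell_{\nu}=\nu\ell+(\nu-1)ns$, 2) implies 3).

Assume 3), and set $q=\psi'/\psi$. We claim that for $y<x$ with
$\psi(y)<0<\psi(x)$,
$$
Q(a,b)\defeq q(x)a^{2}-q(y)b^{2}+\frac{(a-b)^{2}}{x-y}\geq0
\quad\mbox{for all }a,b.
\eqno(4.1)
$$
If $\psi(x)/\psi(y)$ is rational, take $n_{1}$ observations at $x$ and $n_{2}$
at $y$ so that $n_{1}\psi(x)=-n_{2}\psi(y)=\kappa>0$. With their standardized
values $\xi>\eta$ as parameters,
$$
\ell_{\nu}=\nu\{n_{1}\ln f(\xi)+n_{2}\ln f(\eta)\}+n\ln(\xi-\eta)
+\mbox{constant}.
$$
For $\nu=n/\{\kappa(x-y)\}$ the point $(\xi,\eta)=(x,y)$ is stationary, with
Hessian form $-\nu\kappa Q$. This gives (4.1). For an irrational ratio, (4.1)
is trivial if $q(x)=q(y)=0$. Otherwise the ratio has a nonzero gradient, and
$(x,y)$ is a limit of pairs with rational ratios.

As $f$ vanishes at the left end of $J$, every $x$ has some $y<x$ with
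$\psi(y)<0$. By $Q(1,0)\geq0$, the function $(x-y)\psi(x)$ is nondecreasing in
$x>y$ wherever it is positive. Thus $\psi$ stays positive to the right of any
point where it is positive. Similarly it stays negative to the left of any
point where it is negative. In particular $\psi'\geq0$ at the zeros of $\psi$.

If $\psi'\geq0$ on $J$, then $f$ is log-concave. Otherwise, after a
reflection, there is an $x$ with $\psi(x)>0>\psi'(x)$. For any such $x$ and
any $y$ with $\psi(y)<0$, the inequality $Q(1,1)\geq0$ gives
$q(y)\leq q(x)<0$. The determinant of $Q$ is
$$
-q(x)q(y)+\frac{q(x)-q(y)}{x-y}
=\frac{q(x)q(y)}{x-y}\{\rho(y)-\rho(x)\},\qquad
\rho(z)\defeq z+\frac{1}{q(z)}.
$$
Hence $\rho(x)\leq\rho(y)<y$. Consequently
$t\defeq\inf\{\rho(y):\psi(y)<0\}$ is finite, and $t\leq\inf J$.

Now consider $\{(z-t)\psi\}'=\psi+(z-t)\psi'$. Where $\psi<0$ it equals
$\psi'(\rho-t)$ with $\psi'>0$ and $\rho\geq t$. Where $\psi'<0$ it has the
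same form with $\rho\leq t$. Elsewhere both of its terms are nonnegative. Thus
$(z-t)\psi$ is nondecreasing, that is, $\ln f$ is concave in $\ln(z-t)$.
\hfill$\Box$
\vskip 2mm

Samples with two values thus decide the behaviour for all groupings. Also,
concavity of $\ell$ in any smooth coordinates $(m(\alpha,s),s)$ implies (3.1).
Hence, among the densities in Theorem 3, no choice of $m$ extends Theorem 1
beyond $\C$.

\head{4.2 \ Overlapping Cells}

\noindent{\bf Theorem 4} \ When cells may overlap, the following statements
hold.
\begin{enumerate}
\item Let $J$ be unbounded. Every stationary point of $\ell$ is a global
maximum for all data if and only if $f$ is log-concave.
\item For (1.1) with any fixed $\lambda>0$ and for any $K\geq1$, there are
data for which $\ell$ has at least $K$ relative maxima. They consist of $K+1$
exact observations and of units right-censored at one common earlier time.
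\end{enumerate}

\noindent{\it Proof.} The sufficiency in 1) is Burridge and Pratt's result.
Suppose that $\psi'(x)<0$ for some $x$. Since $J$ is unbounded, we can choose
$t\in J$ with $\psi'(x)(x-t)^{2}<-1$ and
$\kappa\defeq(x-t)\psi(x)-1\neq0$. Let $\varepsilon$ be small and of the sign
of $\kappa$. Give the cells $\{x\}$, $(-\infty,t+\varepsilon]$ and
$(t,\infty)$ the real weights $1$, $M$ and $N$. Writing the standardization as
$z\mapsto t+c+k(z-t)$, we have
$$
\ell=\ln k+\ln f\bigl(t+c+k(x-t)\bigr)
+M\ln G(t+c+k\varepsilon)+N\ln\{1-G(t+c)\}.
$$
The point $(c,k)=(0,1)$ is stationary if
$$
M\frac{f(t+\varepsilon)}{G(t+\varepsilon)}=\frac{\kappa}{\varepsilon},\qquad
N\frac{f(t)}{1-G(t)}=\frac{\kappa}{\varepsilon}-\psi(x),
$$
and these weights are positive. At this point, for small $|\varepsilon|$,
\begin{align*}
\frac{\partial^{2}\ell}{\partial k^{2}}
&=-1-\psi'(x)(x-t)^{2}+O(\varepsilon)>0,\\
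\frac{\partial^{2}\ell}{\partial c^{2}}
&=-\frac{\kappa}{\varepsilon}\,\frac{f(t)}{G(t)\{1-G(t)\}}+O(1)<0.
\end{align*}
It is therefore a nondegenerate saddle. By the implicit function theorem a
saddle persists for nearby rational $M$ and $N$, and clearing denominators
gives a data set. This proves 1).

For 2), shift $s$ so that $f$ has its mode at $1$. Then
$\ln f(z)=-(\ln z)^{2}/(2\lambda^{2})$ up to a constant, which we omit. Let
$n=K+1$, and define recursively
$$
\eta_{1}=0,\qquad b_{j}=\frac{\eta_{1}+\cdots+\eta_{j}}{j},\qquad
\eta_{j+1}=b_{j}-1-\frac{1}{2j}.
$$
As $\eta_{j+1}-b_{j+1}=-(j+1/2)/(j+1)$, we have
$$
\eta_{j}-b_{j}>-1>\eta_{j+1}-b_{j},
\eqno(4.2)
$$
and both sequences decrease strictly. For a large $R$, take the exact
observations $x_{i}=\e^{R\eta_{i}}$ $(1\leq i\leq n)$ and
$N=\lceil1/G(\e^{-R})\rceil$ cells $(0,\infty)$. With $s=Rb$ and
$\alpha=-\e^{R(a+b)}$, the standardized value of $x_{i}$ is
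$\e^{Ra}+\e^{R(\eta_{i}-b)}$. Uniformly on compact sets of $(a,b)$,
$$
\frac{2\lambda^{2}}{R^{2}}\,\ell=H(a,b)
+\frac{2\lambda^{2}N}{R^{2}}\ln\{1-G(\e^{Ra})\}+o(1)
\qquad(R\to\infty),
$$
where $H(a,b)\defeq-\sum_{i}\{\max(a,\eta_{i}-b)\}^{2}$. The middle term is
negative and tends to $0$ at $a=-1$. It tends to $-\infty$ for $-1<a<0$,
because $\ln G(\e^{Ra})\sim-R^{2}a^{2}/(2\lambda^{2})$ for $a<0$.

By (4.2), near $(-1,b_{j})$ with $1\leq j\leq K$,
$$
H(a,b)-H(-1,b_{j})=-j(b-b_{j})^{2}+(n-j)(1-a^{2}).
$$
Consider the rectangles $-1-\delta\leq a\leq-1+\delta^{2}/(4n)$,
$|b-b_{j}|\leq\delta$. For small $\delta$ they are disjoint and this formula
holds on them. The difference is negative on three sides of each rectangle. On
the fourth side, $a=-1+\delta^{2}/(4n)$, the middle term tends to $-\infty$.
For large $R$, therefore, $\ell$ is larger at $(-1,b_{j})$ than anywhere on
the boundary, and each rectangle contains a relative maximum. \hfill$\Box$

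\head{5 \ AN ALGORITHM FOR THE PROFILE FROM GROUPED DATA}

We return to (1.1) with $\lambda>0$; for $\lambda<0$ the data are reflected.
Suppose that the $n$ cells are non-overlapping, that one is bounded, and that
some two are at a positive distance. This holds for any grouping with at least
three occupied classes, and for the spacings of two or more distinct
observations. The likelihood is positive exactly when
$\alpha<x^{+}\defeq\min_{i}x_{i}^{+}$.

\vskip 2mm
\noindent{\bf Corollary} \ Under these conditions, the following statements
hold.
\begin{enumerate}
\item For each $\lambda$, $\ell$ has exactly one stationary point
$(\alpha_{0},s_{0})$, and attains its maximum $\Pi(\lambda)$ there.
\item For each $\alpha<x^{+}$, $\ell$ is concave in $s$ and has a unique
maximizer $\hat{s}(\alpha)$. The function
$d(\alpha)\defeq(\partial\ell/\partial\alpha)(\alpha,\hat{s}(\alpha))$ is
positive for $\alpha<\alpha_{0}$ and negative for $\alpha>\alpha_{0}$.
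\item On $[\lambda_{1},\lambda_{1}\e^{\delta}]$ we have
$\Pi\leq\max\{\Pi(\lambda_{1}),\Pi(\lambda_{1}\e^{\delta})\}+n\delta^{2}/4$.
\end{enumerate}

\noindent{\it Proof.} Each factor of the likelihood is continuous and is
$O(1+\e^{-s})$, uniformly in $\alpha$. The factor of the bounded cell tends to
zero if $s\to\infty$, or if $|\alpha|\to\infty$ with $s$ bounded. If
$s\to-\infty$, one of the two separated cells is at least half their distance
away from $\alpha$, and its factor decays faster than any power of $\e^{s}$.
Hence the sets $\{\ell\geq\mbox{constant}\}$ are compact. A maximum exists,
and Theorem 2 gives 1).

For fixed $\alpha$, each factor is, as a function of $s$, a normal density or
interval probability up to a constant. So $\ell$ is concave and analytic in
$s$, and it tends to $-\infty$ at both ends. Thus $\hat{s}(\alpha)$ is unique,
and it is continuous by compactness. It follows that
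$\ell(\alpha,\hat{s}(\alpha))$ has the continuous derivative $d(\alpha)$. By
1), this vanishes only at the maximizer $\alpha_{0}$, which proves 2).

For 3), set $\omega=\lambda^{-2}$ and hold $\alpha$ and $\e^{s}/\lambda$
fixed. Each factor is then $\sqrt{\omega}$ times an integral of
$\e^{-\omega y^{2}/2}$ against a fixed measure. Hence $\ell-(n/2)\ln\omega$ is
convex in $\omega$, and so is its supremum $\Pi-(n/2)\ln\omega$. On the
interval in question $\ln\omega$ varies by $2\delta$. By Hoeffding's (1963)
inequality $\ln{\rm E}\,\e^{Y}-{\rm E}\,Y\leq w^{2}/8$, valid for $Y$ in an
interval of length $w$, it exceeds its chord by at most $\delta^{2}/2$.
\hfill$\Box$
\vskip 2mm

Komori and Hirose's procedure can now be carried over as follows.
\begin{enumerate}
\item Set $\lambda\leftarrow\lambda_{min}>0$.
\item Among the points $x^{+}-2^{j}$ $(j=0,\pm1,\ldots)$, find
$\alpha_{1}<\alpha_{2}$ with $d(\alpha_{1})>0>d(\alpha_{2})$. Each
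$\hat{s}(\alpha)$ is obtained by bisection of $\partial\ell/\partial s$.
\item Bisect $[\alpha_{1},\alpha_{2}]$ according to the sign of $d$, and
record $(\lambda,\alpha_{0},s_{0},\Pi(\lambda))$.
\item If $\lambda\geq\lambda_{max}$, stop. Otherwise set
$\lambda\leftarrow\lambda\e^{\delta}$ and return to 2).
\end{enumerate}
Apart from the tolerances of the bisections, the largest recorded value is
within $n\delta^{2}/4$ of the global maximum of the three-parameter
log-likelihood over $\lambda_{min}\leq\lambda\leq\lambda_{max}$.

\head{6 \ DISCUSSION}

The proof of Theorem 2 uses the absence of overlap only through (3.6). For
arbitrary censoring, (3.6) can be checked at a computed stationary point, and
if it holds the point is a global maximum for that shape. For right-censored
lognormal data with $\lambda>0$, it holds whenever no censoring time precedes
an exact observation lying below the fitted mode. Early censoring is thus
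necessary for a false maximum.

Since the right-hand side of (3.1) is linear in $s$, the inequality can be
added over independent samples. Let each sample have non-overlapping cells, a
known density in $\C$ and its own location parameter, and let the logarithms
of the scales obey a linear model. Then every stationary point of the joint
likelihood is again a global maximum.

Two limits should be noted. Our uniqueness statements are for a fixed shape,
and do not say that $\Pi(\lambda)$ has only one relative maximum. Also,
Theorem 3 characterizes the inequality (3.1), or equivalently the absence of
false stationary points for all powers $f^{\nu}$. A single density outside
$\C$ can still have a unimodal likelihood for complete samples, as the Cauchy
density shows.

\head{7 \ SUMMARY}

We have traced the uniqueness theorem for the lognormal likelihood of fixed
shape to concavity in the parameters $(m,s)$. This concavity holds for every
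law (1.2) with a log-concave $Z$, and for no other smooth density vanishing at
the ends of its range. For non-overlapping cells it persists as the inequality
(3.1), so that bisection finds the profile of the grouped likelihood and of
the product of spacings. With overlapping cells and unbounded support,
log-concavity of the density itself becomes necessary, and the lognormal
likelihood can have arbitrarily many relative maxima.

\head{\it References}
{\parindent 0pt\parskip 2mm

Box, G.E.P. and Cox, D.R. (1964). An analysis of transformations,
{\it J. Royal Statist. Soc.} B, {\bf 26}, 211--252.

Burridge, J. (1981). A note on maximum likelihood estimation for regression
models using grouped data, {\it J. Royal Statist. Soc.} B, {\bf 43}, 41--45.

Cheng, R.C.H. and Amin, N.A.K. (1983). Estimating parameters in continuous
univariate distributions with a shifted origin,
{\it J. Royal Statist. Soc.} B, {\bf 45}, 394--403.

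Copas, J.B. (1975). On the unimodality of the likelihood for the Cauchy
distribution, {\it Biometrika}, {\bf 62}, 701--704.

Cordero-Erausquin, D. (2002). Some applications of mass transport to
Gaussian-type inequalities, {\it Arch. Ration. Mech. Anal.}, {\bf 161},
257--269.

Cuculescu, I. and Theodorescu, R. (1998). Multiplicative strong unimodality,
{\it Austral. N. Z. J. Statist.}, {\bf 40}, 205--214.

Giesbrecht, F. and Kempthorne, O. (1976). Maximum likelihood estimation in the
three-parameter lognormal distribution, {\it J. Royal Statist. Soc.} B,
{\bf 38}, 257--264.

Hardy, G.H., Littlewood, J.E. and P\'olya, G. (1952). {\it Inequalities},
2nd ed., Cambridge University Press.

Hill, B.M. (1963). The three-parameter lognormal distribution and Bayesian
analysis of a point-source epidemic, {\it J. Amer. Statist. Assoc.}, {\bf 58},
72--84.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random
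variables, {\it J. Amer. Statist. Assoc.}, {\bf 58}, 13--30.

Kent, J.T. and Tyler, D.E. (1991). Redescending $M$-estimates of multivariate
location and scatter, {\it Ann. Statist.}, {\bf 19}, 2102--2119.

Komori, Y. and Hirose, H. (2004). Easy estimation by a new parameterization
for the three-parameter lognormal distribution,
{\it J. Statist. Comput. Simulation}, {\bf 74}, 63--74; arXiv:1311.3753.

Mi, J. (2006). MLE of parameters of location-scale distribution for complete
and partially grouped data, {\it J. Statist. Plann. Inference}, {\bf 136},
3565--3582.

Nakamura, T. (1991). Existence of maximum likelihood estimates for
interval-censored data from some three-parameter models with a shifted origin,
{\it J. Royal Statist. Soc.} B, {\bf 53}, 211--220.

Pratt, J.W. (1981). Concavity of the log likelihood,
{\it J. Amer. Statist. Assoc.}, {\bf 76}, 103--106.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions,
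{\it Acta Sci. Math. (Szeged)}, {\bf 34}, 335--343.

Simon, T. (2011). Multiplicative strong unimodality for positive stable laws,
{\it Proc. Amer. Math. Soc.}, {\bf 139}, 2587--2595.

Xia, J., Mi, J. and Zhou, Y. (2009). On the existence and uniqueness of the
maximum likelihood estimators of normal and lognormal population parameters
with grouped data, {\it J. Probab. Stat.}, Article ID 310575.

Zhang, L. and Shaby, B.A. (2022). Uniqueness and global optimality of the
maximum likelihood estimator for the generalized extreme value distribution,
{\it Biometrika}, {\bf 109}, 853--864; arXiv:2008.06400, Proposition 2.1.

}

\head{APPENDIX}

We record the derivatives used in Theorem 1. Set $w_{i}=1/(x_{i}-\alpha)$, so
that $0<w_{1}\leq\cdots\leq w_{n}$, and $W_{p}=(1/n)\sum_{i}w_{i}^{p}$. Then
$$
\frac{d\alpha}{du}=-\frac{1}{W_{1}},\qquad
\frac{dw_{i}}{du}=-\frac{w_{i}^{2}}{W_{1}},\qquad
\frac{dW_{p}}{du}=-\frac{pW_{p+1}}{W_{1}}.
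$$
Consequently,
$$
\frac{d}{du}\ln(x_{i}-\alpha)=\frac{w_{i}}{W_{1}},\qquad
\frac{d^{2}}{du^{2}}\ln(x_{i}-\alpha)
=\frac{w_{i}(W_{2}-w_{i}W_{1})}{W_{1}^{3}},
\eqno(A.1)
$$
and, by the Cauchy--Schwarz inequality,
$$
\frac{d^{2}}{du^{2}}\ln\left|\frac{d\alpha}{du}\right|
=\frac{2(W_{2}^{2}-W_{1}W_{3})}{W_{1}^{4}}\leq0.
\eqno(A.2)
$$
\end{document}
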